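# The square-root bound for non-expansive networks is conditionally optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feder, Megiddo and Plotkin showed that a stable configuration of a network of $m$ non-expansive gates of bounded size can be found in $O^*(\sqrt m)$ time on polynomially many processors. The exponent $1/2$ is shown to be optimal unless all narrow circuits have a polynomial parallel speed-up. For every $\varepsilon\in(0,\frac12)$ there is a gate size for which an $O(m^{1/2-\varepsilon})$ time algorithm would evaluate every layered boolean circuit of depth $T$ and width at most $2^{(\log T)^{1/5}}$ in parallel time $O(T^{1-\varepsilon})$. For black-box gates of logarithmic size, with polynomially many queries per round, a lower bound of $m^{1/2-\varepsilon}$ rounds holds unconditionally. The networks use feedback, and they are not instances of stable matching.

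*Keywords:* Non-expansive networks; Parallel complexity; Lower bounds

## 1. Introduction

This paper concerns the parallel complexity of networks whose gates do not increase Hamming distance. Feder, Megiddo and Plotkin [6, Theorems 4.7 and 5.3] proved that, for every fixed bound $k$ on the size of the gates, a network of $m$ such gates can be evaluated in $O(\sqrt m\log^3m)$ time on polynomially many processors. A stable configuration, if there is one, can be found within the same bounds. Their algorithm for stable matching is a special case. We ask whether the square root, which comes from an interior-point method, is inherent in the problem.

We show that, for every $\delta>0$, a narrow circuit of depth $T$ can be simulated by a network of $O(T^{2+\delta})$ non-expansive gates whose size depends only on $\delta$. Hence no exponent below $1/2$ is valid for all $k$, unless every narrow circuit can be evaluated in parallel time polynomially smaller than its depth. This would mean, for example, that $T$ iterations of any function with a circuit of size $\operatorname{polylog}T$ could be performed in time $T^{1-\Omega(1)}$ on $\operatorname{poly}(T)$ processors. For black-box gates of logarithmic size, the same construction gives an unconditional bound on rounds of queries. We prove no lower bound for stable matching itself. Under the assumption above, however, a better exponent for that problem must rely on more than the non-expansiveness and bounded size of its gates.

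Circuits and networks with restricted fan-out were studied by Mayr and Subramanian [9], and the theory of non-expansive networks is due to Feder [5]. The closest lower bound we know is that of Cook, Filmus and Lê [4, Theorem 14(i)], who separate comparator circuits from NC relative to a non-expansive oracle. Their oracle gates have $m^{\Omega(1)}$ inputs, and the result says nothing about gates of constant size. Kalai, Raz and Regev [8] prove hardness of approximate linear programming, but their programs do not come from non-expansive gates. Measuring hardness by the exponent of the possible speed-up follows Condon [3].

Some ingredients have precedents elsewhere. Comparing two computations through hash values of checkpoints is familiar from the refereed games of Feige and Kilian [7]. Borrowing a resource and returning it is the principle of catalytic computation [2], which Robere and Zuiddam [11] applied to comparator circuits. The construction in Section 4 has the shape of a Merkle tree [10].

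Section 2 describes the gates. Section 3 reduces the design of a network to finding a linear identity among formal symbols. Section 4 constructs a family of hash functions whose collision bound can be expressed by such an identity. The simulation is given in Section 5, and the lower bounds are deduced in Section 6. Logarithms are to base 2.

## 2. Gates and networks

We use the terminology of [6]. A *gate* is a map $g:\{0,1\}^I\to\{0,1\}^O$, and its *size* is $\max(|I|,|O|)$. It is *non-expansive* if $d(g(a),g(a'))\le d(a,a')$ for all $a,a'$, where $d$ is the Hamming distance. It suffices to check this when $d(a,a')=1$.

A *network* consists of gates and *links*. Each link joins a gate output to a gate input, and no input or output belongs to two links. Cycles are allowed. The unlinked inputs and outputs are those of the network. An assignment of bits to all wires is a *stable configuration* if it satisfies the equation of every gate.

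Suppose that the input of a non-expansive network is fixed and all gates are updated repeatedly and simultaneously. Then the output converges to a value that does not depend on the initial configuration [5; 6, Lemma 3.1]. To *evaluate* the network is to compute this value. We need only the following case.

**Lemma 2.1.** *If a non-expansive network has a stable configuration with input $a$ and output $y$, then on input $a$ its output converges to $y$. In particular, all stable configurations with input $a$ have output $y$.*

**Proof.** Let $z^*$ be the values of the links in the stable configuration. If an update takes link values $z$ to link values $z'$ and output $y'$, then
$$d(z',z^*)+d(y',y)\le d(z,z^*).$$
Thus $y'\ne y$ for only finitely many updates. □

To show that a network computes a given value, it is therefore enough to exhibit one stable configuration. Apart from OR gates and gates that pass their inputs on, we use gates of a single kind.

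**Definition 2.2.** Let $0\le e<r$. Let $U\subseteq\{0,1\}^I$ be a set of words with $r$ ones each, any two of which have at most $e$ ones in common. On input $a$, the *decoder* of $U$ has the following groups of outputs:

* a *common group* of $e$ outputs, indicating whether $d(a,0)\ge j$, for $j=1,\dots,e$;
* for each $u\in U$, a group of $r-e$ outputs, indicating whether $d(a,u)\le j$, for $j=0,\dots,r-e-1$.

**Lemma 2.3.** *The decoder is non-expansive. It maps $0$ to $0$. On input $u\in U$, the outputs equal to 1 are exactly those of the common group and of the group of $u$.*

**Proof.** We have $d(0,u)=r$ and $d(u,u')\ge2(r-e)$ for distinct $u,u'\in U$. This gives the last two assertions.

Let $d(a,a')=1$, and put $\bar d(u)=\frac12(d(a,u)+d(a',u))$. In each group at most one output differs between $a$ and $a'$. The common group differs only if $\bar d(0)\le e-\frac12$, and the group of $u$ only if $\bar d(u)\le r-e-\frac12$. If two groups differed, the triangle inequality would give $d(0,u)\le r-1$ or $d(u,u')\le2(r-e)-1$. □

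## 3. Bundles and conversions

A *layered circuit* of depth $T$ and width $w$ has variables $x_{t,i}$, for $0\le t\le T$ and $1\le i\le w$. Write $s_t=(x_{t,1},\dots,x_{t,w})$. The values of $s_0$ are given, and each variable of $s_{t+1}$ is a given boolean function of at most two variables of $s_t$. The *value* of the circuit is that of $x_{T,1}$. The circuit is *narrow* if $w\le2^{(\log T)^{1/5}}$.

Fix a layered circuit. A *form* is a formal sum of its variables modulo 2, possibly empty. Each form has a *true value*, obtained by running the circuit. A *list* is a finite sequence of forms, with repetitions allowed. We write $XY$ for concatenation and $|X|$ for length. The word *sublist* refers to inclusion as multisets.

A *bundle* of type $[X]$ consists of $2^{|X|}$ wires, indexed by $\{0,1\}^{|X|}$. It is *correct* if the wire indexed by the true value of $X$ carries 1 and all others carry 0. Lists that differ only in order have the same type, with the wires re-indexed accordingly. A correct bundle of type $[\emptyset]$ is one wire carrying 1.

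### 3.1. Steps

A *step* consumes the bundles on its left side and produces those on its right side. There are three kinds. In each of them $C$ is an arbitrary list, called the *context*.

**(S1)** $[Cx]\to[C]$, where $x$ is a form.

**(S2)** $[CX]\to[CXy]$, where the true value of the form $y$ is a specified function $\varphi$ of the true value of $X$.

**(S3)** $\sum_{j=1}^r[C\,\gamma_j(X)]\to(r-e)[CX]+e[C]$. Here $e<r$, and $\gamma_1,\dots,\gamma_r$ are linear maps over $\mathbb F_2$ such that any two distinct vectors have equal images under at most $e$ of them.

A step is implemented by $2^{|C|}$ gates. There is one gate for each value $c$ of the context, acting on the wires whose index extends $c$.

For (S1) the gate is an OR. For (S2) it passes wire $(c,a)$ to wire $(c,a,\varphi(a))$ and sets its other outputs to 0. For (S3), associate with each $a\in\{0,1\}^{|X|}$ the word that has a 1 on wire $(c,\gamma_j(a))$ of the $j$th bundle, for every $j$, and use the decoder of these words. The common group supplies wire $c$ of the $e$ bundles $[C]$. The group of $a$ supplies wire $(c,a)$ of the $r-e$ bundles $[CX]$.

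All these gates are non-expansive and map 0 to 0, and their sizes do not depend on $C$. If the consumed bundles are correct, then so are the produced bundles.

**Definition 3.1.** Let $P$ and $Q$ be integer combinations of types. A *conversion* $P\Rightarrow Q$ is a multiset of steps in which the sum of the left sides minus the sum of the right sides equals $P-Q$. Its *cost* is the total number of gates.

Conversions can be added and composed, and a term occurring on both sides can be cancelled. Adjoining a list $C$ to every type in a conversion gives another conversion, with the cost multiplied by $2^{|C|}$. We call this *working in context $C$*. Define
$$\langle X\mid C\rangle=[CX]-[C],\qquad D(X\mid C)=\sum_{x\in X}\langle x\mid C\rangle,$$
and omit $C$ when it is empty. Note the chain rule
$$\langle XY\mid C\rangle=\langle X\mid C\rangle+\langle Y\mid CX\rangle .$$

**Proposition 3.2.** *A conversion $0\Rightarrow\langle x\rangle$ of cost $m$ yields a non-expansive network with $m$ gates and one input. On input 1 the network has a stable configuration whose output is a correct bundle $[x]$.*

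**Proof.** As multisets of types, the produced bundles together with one $[\emptyset]$ equal the consumed bundles together with one $[x]$. Regard the extra $[\emptyset]$ as the input of the network and the extra $[x]$ as its output. Choose any type-preserving bijection between the two multisets and join corresponding wires. Making every bundle correct satisfies all the gate equations. □

### 3.2. Derived rules

The following interpretation motivates the rules below but is not used in the proofs. For two runs of the circuit, let $[X]$ stand for half the distance between the two correct bundles. Then $\langle X\mid C\rangle$ indicates that the runs agree on $C$ and differ on $X$. This quantity obeys the basic inequalities of conditional entropy.

**Lemma 3.3.** *The following conversions exist, with gates whose size is bounded by an absolute constant.*

(a) $\langle X\mid C\rangle\Rightarrow\langle X'\mid C\rangle$ *if $X'$ is a sublist of $X$. In particular, $\langle X\mid C\rangle\Rightarrow0$.*

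(b) $\langle X\mid C\rangle\Rightarrow\langle X\mid CY\rangle$.

(c) $D(X\mid C)\Rightarrow\langle X\mid C\rangle$ *and* $|X|\,\langle X\mid C\rangle\Rightarrow D(X\mid C)$.

(d) $\langle Y\mid C\rangle+\langle X\mid C'\rangle\Rightarrow\langle X\mid C\rangle$ *if $C'$ is a sublist of $CY$.*

(e) $|Y|\,D(Z\mid C)\Rightarrow\langle Y\mid C\rangle$ *if every form of $Y$ is a sum of forms of $Z$.*

(f) $w\,D(s_t\mid C)\Rightarrow D(s_{t+1}\mid C)$.

*The number of steps is polynomial in the lengths of the lists named. Each step costs $O(2^{|C|+|X|+|Y|})$, where $X$ or $Y$ counts as empty if it does not occur.*

**Proof.** Part (a) follows from (S1).

Step (S3), applied to the two projections of a pair $xy$ with $e=1$, reads
$$[Cx]+[Cy]\to[Cxy]+[C].$$
This is (b) for single forms. The general case follows by the chain rule and repetition.

The first half of (c) follows from (b) and the chain rule, and the second half from (a).

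For (d), use (b) to obtain $\langle Y\mid C\rangle+\langle X\mid CY\rangle=\langle YX\mid C\rangle$, and then use (a).

If $z$ is a specified function of $x$ and $y$, then (c), (S2) and (a) give
$$\langle x\mid C\rangle+\langle y\mid C\rangle\Rightarrow\langle xy\mid C\rangle\Rightarrow\langle xyz\mid C\rangle\Rightarrow\langle z\mid C\rangle .$$
Functions of fewer than two arguments are treated in the same way. This proves (f), once the unused terms are removed by (a). Applied to successive partial sums, it also gives $D(Z\mid C)\Rightarrow\langle y\mid C\rangle$ for each $y\in Y$. Now (e) follows from (c). □

By (a), surplus terms $\langle X\mid C\rangle$ can always be *discarded*. We often do so without comment, but include the discarding in the costs.

## 4. Separating families

We need $B$ hash functions with $B$ values each, such that two distinct arguments collide under at most $B^\theta$ of them, for a small $\theta$. Polynomial evaluation has this property, but its decoder grows with the length of the argument. We therefore use it only for arguments of bounded length, and obtain the general case by composition.

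**Definition 4.1.** An *$(N,n,E)$-separator* of cost $s$ consists of linear maps $g_\alpha:\mathbb F_2^N\to\mathbb F_2^n$, indexed by $\alpha\in\{0,1\}^n$, together with a conversion
$$E\,D(Z)\Rightarrow\sum_\alpha D(Z\mid g_\alpha(Z))\tag{1}$$
of cost at most $s$ for every list $Z$ of at most $N$ forms. Short arguments of $g_\alpha$ are padded with zeros. The separator has *exponent* $\theta$ if $EN\le2^{\theta n}$.

It suffices to construct (1) for $|Z|=N$. The terms $\langle0\rangle$ needed for padding are supplied by (S2), and the corresponding terms on the right are discarded. The additional cost is $O((E+4^n)N)$.

**Lemma 4.2.** *For all $N$ and $n$ there is an $(N,n,N^2)$-separator whose cost and gate size depend only on $N$ and $n$.*

**Proof.** Identify $\{0,1\}^n$ with the field of $2^n$ elements, and let $g_\alpha(z)=\sum_iz_i\alpha^{i-1}$. Distinct vectors collide under fewer than $N$ of these maps. Apply (S3) to them and to $N$ copies of the identity map, with $e=N$:
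$$N[Z]+\sum_\alpha[g_\alpha(Z)]\to2^n[Z]+N[\emptyset].$$
By (S2), turn the $2^n$ produced copies of $[Z]$ into the bundles $[Z\,g_\alpha(Z)]$. The result is $N\langle Z\rangle\Rightarrow\sum_\alpha\langle Z\mid g_\alpha(Z)\rangle$. Take $N$ copies and use Lemma 3.3(c) on both sides. □

**Lemma 4.3.** *Suppose there is an $(N,n,E)$-separator of exponent $\theta\le1$ and cost $s$. Let $p\ge1$ and $b=p^3$, and assume $2bn\le N$. Then there is a $(2^p,bn,E')$-separator of exponent $\theta+4/p$ and cost $2^{O(bn)}s$. It uses the gates of the given separator and gates of absolutely bounded size.*

**Proof.** Let $\Omega=\{0,1\}^n$. For a list $X$ of length $2^i$, $i\le p$, and for $(\alpha_1,\dots,\alpha_j)\in\Omega^j$, $0\le j\le b$, we define a list $G_j(X)$ of $jn$ forms. If $X$ is a single form, $G_j(X)$ consists of $jn$ copies of it. Otherwise split $X$ into halves $X'$ and $X''$, let $G_0(X)$ be empty, and put
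$$U_j=G_j(X')\,G_j(X''),\qquad G_j(X)=G_{j-1}(X)\;g_{\alpha_j}(U_{j-1}).$$
This is well defined since $|U_j|\le2bn\le N$. Observe that $U_{j-1}$ does not depend on $\alpha_j$. The maps of the new separator are the maps $G_b$ on lists of length $2^p$, indexed by $\Omega^b$.

Put $F=EN$ and
$$S_j(X)=\sum_{\Omega^j}D(X\mid G_j(X)),\qquad P_j=\sum_{\Omega^j}\langle U_j\mid G_j(X)\rangle .$$
Applying Lemma 3.3(d) with $Y=U_j$ to each form of $X$ gives
$$|X|\,P_j+S_j(X')+S_j(X'')\Rightarrow S_j(X).\tag{2}$$
We also have $P_0=0$ and, for $j\ge1$,
$$F\,P_{j-1}+n2^n\bigl(S_{j-1}(X')+S_{j-1}(X'')\bigr)\Rightarrow P_j.\tag{3}$$

To see (3), fix $\alpha_1,\dots,\alpha_{j-1}$. Lemma 3.3(c), together with (1) in context $G_{j-1}(X)$, gives
$$F\,\langle U_{j-1}\mid G_{j-1}(X)\rangle\Rightarrow E\,D(U_{j-1}\mid G_{j-1}(X))\Rightarrow\sum_{\alpha_j}\langle U_{j-1}\mid G_j(X)\rangle .$$
For each $\alpha_j$, let $Y'$ and $Y''$ be the last $n$ forms of $G_j(X')$ and $G_j(X'')$. By the chain rule,
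$$\langle U_j\mid G_j(X)\rangle=\langle U_{j-1}\mid G_j(X)\rangle+\langle Y'\mid G_j(X)U_{j-1}\rangle+\langle Y''\mid G_j(X)U_{j-1}Y'\rangle .$$
The second term is obtained from $n\,D(X'\mid G_{j-1}(X'))$ by Lemma 3.3(e) and (b), and the third is obtained likewise from $X''$. Summation proves (3).

Let $\Lambda=2^{p+n}N$. We show by induction on $i$ that
$$\Lambda^iF^j\,D(X)\Rightarrow S_j(X)\qquad(|X|=2^i,\ 0\le j\le b).\tag{4}$$
For $i=0$ we have $S_0(X)=D(X)$, while $0\Rightarrow S_j(X)$ for $j\ge1$ by (S2). For $i\ge1$, (2) and repeated use of (3) produce $S_j(X)$ from
$$\sum_{l=0}^jc_l\bigl(S_l(X')+S_l(X'')\bigr),\qquad c_j=1,\quad c_l=|X|\,n2^nF^{j-1-l}\quad(l<j).$$
Since $\sum_lc_lF^l\le(1+2^{p+n}bn)F^j\le\Lambda F^j$, the induction hypothesis gives (4).

We may thus take $E'=\Lambda^pF^b$. As $\log N\le n$,
$$\log(2^pE')\le p(1+p+2n)+\theta bn\le4p^2n+\theta bn=(\theta+4/p)\,bn .$$

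It remains to bound the cost. The types in (2) and (3) have length $O(bn)$, and the numbers $|\Omega^j|$, $|X|$ and $F$ are at most $2^{bn}$. Hence some $s'=2^{O(bn)}s$ bounds the cost of each of the following: one use of (2) or (3), the conversion $0\Rightarrow S_j(X)$ for $i=0$, and the discarding of one $D(X)$.

We claim that (4) costs at most $2(3\Lambda)^iF^js'$. This is clear for $i=0$. For $i\ge1$, the uses of the induction hypothesis cost at most $4\Lambda(3\Lambda)^{i-1}F^js'$. There are also at most $\Lambda F^j$ uses of (2) and (3), and at most $\Lambda^iF^j$ discarded copies of $D(X)$. The total is at most $(4\cdot3^{i-1}+2)\Lambda^iF^js'$, which proves the claim. For $i=p$ and $j=b$ the cost is at most $2\cdot3^pE's'=2^{O(bn)}s$. □

**Proposition 4.4.** *Fix $\theta\in(0,1]$. For every $N\ge2$ there is an $(N,n,E)$-separator of exponent $\theta$ with $n=O(\log^4N)$, cost $2^{O(n)}$, and gate size bounded in terms of $\theta$ alone. It can be written down in sequential time $2^{O(n)}$.*

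**Proof.** Let $c=\lceil6/\theta\rceil$. Choose $p_0\ge16/\theta$ such that $c\lceil4\log p\rceil^4\le p/2$ for all $p\ge p_0$. Put $p=\lceil\log N\rceil$. We construct recursively a separator with $n\le cp^4$.

If $p<p_0$, use Lemma 4.2 with $n=cp$. This separator has exponent $\theta/2$, and only finitely many $N$ are treated in this way.

If $p\ge p_0$, take the separator for lists of length $p^4$. Its second parameter $n_1$ is at most $c\lceil4\log p\rceil^4\le p/2$. Hence $2p^3n_1\le p^4$, and Lemma 4.3 gives a separator for lists of length $2^p\ge N$, with $n=p^3n_1\le cp^4$.

Along the recursion, $p$ is at least halved each time. The increments of the exponent therefore sum to at most $8/p_0\le\theta/2$. The values of $n$ also decrease geometrically, so the cost is $2^{O(n)}$. All steps and multiplicities are given by the explicit recurrences above, and can be listed within the same bound. □

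## 5. Simulating a circuit

### 5.1. The contexts

Fix $\theta\in(0,\frac14]$, and consider a narrow circuit of sufficiently large depth $T$. Put
$$\lambda=\lceil\log T\rceil,\qquad W=\lambda(w+1).$$
Take a $(W,n,E)$-separator from Proposition 4.4, and put
$$B=2^n,\qquad R=EW\le B^\theta,\qquad L=\lceil\lambda/n\rceil,\qquad\kappa=\lceil2\theta L\rceil+4,\qquad h=\kappa n .$$
Since the circuit is narrow, $n=O(\lambda^{4/5})$. Hence $B$, $W$ and the cost of the separator are $T^{o(1)}$, and
$$B^L=T^{1+o(1)},\qquad 2^h=B^\kappa=T^{2\theta+o(1)}.$$
Also $B\ge W^4$, so $n\ge2$. We may therefore assume that $L+1\le\lambda$ and $n+h\le\lambda$.

Consider the complete $B$-ary tree of depth $L$, with the children of each node indexed by $\{0,1\}^n$. Number its nodes $0,1,2,\dots$ in preorder. There are $T^{1+o(1)}$ nodes, and more than $T$. Extend the circuit by identity layers so that $s_t$ is defined for every node $t$.

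Let $Z_t$ be the concatenation of the lists $s_u$ over the nodes $u$ on the path from the root to $t$, inclusive. Then $|Z_t|\le W$. Define
$$C_0=\emptyset,\qquad C_v=C_u\,g_\alpha(Z_u)\quad\text{if $v$ is the child of $u$ with index }\alpha .$$
Thus $|C_t|\le Ln$. For a *seed* $\rho=(\rho_1,\dots,\rho_\kappa)\in(\{0,1\}^n)^\kappa$, define
$$H_t=g_{\rho_1}(Z_t)\cdots g_{\rho_\kappa}(Z_t),\qquad V_t=C_tH_t .$$
We suppress the seed in the notation $H_t$ and $V_t$. The lists $C_t$ do not depend on it. Finally, put
$$A=\sum_tD(Z_t\mid C_t),\qquad\Gamma_\rho=\sum_tD(Z_t\mid V_t).$$

We shall convert copies of $A$ into the sums $\Gamma_\rho$, and these back into at least as many copies of $A$, obtaining the value of the circuit along the way. The first direction comes directly from the separator.

**Lemma 5.1.** $E^\kappa A\Rightarrow\sum_\rho\Gamma_\rho$.

**Proof.** For a node $t$, let
$$Q_j=\sum_{\rho_1,\dots,\rho_j}D\bigl(Z_t\mid C_t\,g_{\rho_1}(Z_t)\cdots g_{\rho_j}(Z_t)\bigr).$$
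Using (1) in each of these contexts gives $E\,Q_j\Rightarrow Q_{j+1}$. Hence $E^\kappa Q_0\Rightarrow Q_\kappa$, with at most $\kappa B^\kappa$ uses of (1). Now sum over $t$. □

### 5.2. The reverse conversion

In this subsection the seed is fixed. The next lemma moves a single bundle through the tree in preorder. The bundle is never duplicated, so the coefficient $W$ does not grow with the number of layers crossed.

**Lemma 5.2.** *Let $v$ be a descendant of $u$, and let $x$ be a variable of $s_v$. Then*
$$W\sum_{t=u}^vD(Z_t\mid V_t)\Rightarrow\langle x\mid V_u\rangle .$$

**Proof.** Let $u\le t<v$, and let $t+1$ be the child with index $\alpha$ of the node $u'$. Since the numbering is in preorder, $u'$ is $t$ or an ancestor of $t$. So $Z_{u'}$ is a prefix of $Z_t$, and $C_{u'}$ is a prefix of $C_t$. As $Z_{t+1}=Z_{u'}s_{t+1}$, Lemma 3.3(f) gives
$$(w+1)\,D(Z_t\mid V_t)\Rightarrow D(Z_{t+1}\mid V_t).$$

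The list $Y=g_\alpha(Z_{u'})H_{t+1}$ consists of $n+h\le\lambda$ sums of forms of $Z_{t+1}$. Moreover $V_{t+1}=C_{u'}Y$ is a sublist of $V_tY$. By Lemma 3.3(e), (b) and (a),
$$W\,D(Z_t\mid V_t)\Rightarrow\langle Y\mid V_tH_u\rangle\Rightarrow[V_{t+1}H_u]-[V_tH_u].\tag{5}$$
At the first node, $H_u$ is a sublist of $V_u$, so (S2) gives
$$0\Rightarrow[V_uH_u]-[V_u].\tag{6}$$
At the last node, $V_u=C_uH_u$ is a sublist of $V_vH_u$, so (b) and (a) give
$$D(Z_v\mid V_v)\Rightarrow\langle x\mid V_vH_u\rangle\Rightarrow[V_ux]-[V_vH_u].\tag{7}$$
Add (6), (7), and (5) for $u\le t<v$. The right sides telescope to $[V_ux]-[V_u]$. □

**Lemma 5.3.** *Let $M=BW^2R^L$. For every seed $\rho$,*
$$M\,\Gamma_\rho\Rightarrow A+\langle x_{T,1}\rangle .$$

**Proof.** Let $A_\ell$ be the part of $A$ contributed by the nodes of depth $\ell$. We first show that, for $\ell<L$,
$$(R-1)A_\ell+BW^2\,\Gamma_\rho\Rightarrow A_{\ell+1}.\tag{8}$$

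Let $u$ have depth $\ell$. In context $C_u$, conversion (1) reads
$$E\,D(Z_u\mid C_u)\Rightarrow\sum_{v\text{ child of }u}D(Z_u\mid C_v).$$
Take $1+wh$ copies of it, which is possible because $(1+wh)E\le R-1$.

Let $v$ be a child of $u$ and $x$ a variable of $s_v$. By Lemma 3.3(e), $h$ copies of $D(Z_u\mid C_v)$ yield $\langle H_u\mid C_v\rangle$. Lemma 5.2 yields $\langle x\mid V_u\rangle$. Since $V_u$ is a sublist of $C_vH_u$, Lemma 3.3(d) turns these two terms into $\langle x\mid C_v\rangle$. After doing this for all $w$ variables $x$, one copy of $D(Z_u\mid C_v)$ remains, and we have produced
$$D(Z_u\mid C_v)+D(s_v\mid C_v)=D(Z_v\mid C_v).$$

For each $u$, Lemma 5.2 is used $Bw$ times, and it involves only nodes of the subtree of $u$. These subtrees are disjoint. Hence each term of $\Gamma_\rho$ is needed at most $BwW\le BW^2$ times, and (8) follows.

The values of $s_0$ are given, so $0\Rightarrow A_0$ by (S2). Add $R^L$ copies of this conversion and $R^{L-1-\ell}$ copies of (8), for each $\ell<L$. The net number of copies of $A_\ell$ produced is $R^{L-1-\ell}\ge1$ for $\ell<L$, and is 1 for $\ell=L$. At most $BW^2(R^L-1)$ copies of $\Gamma_\rho$ are consumed.

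At least $W$ copies of $\Gamma_\rho$ remain. By Lemma 5.2 with $u=0$ and $v=T$, they yield $\langle x_{T,1}\mid V_0\rangle$. The forms of $V_0$ have known values, so $0\Rightarrow\langle V_0\rangle$ by (S2). Lemma 3.3(d) now gives $\langle x_{T,1}\rangle$. □

### 5.3. The network

**Theorem 5.4.** *For every $\delta>0$ there is an integer $k$ with the following property. Every narrow circuit of depth $T$ can be transformed into a network of $O(T^{2+\delta})$ non-expansive gates of size at most $k$, with a single input. On input 1 the network has a stable configuration, and in every such configuration a designated output equals the value of the circuit. The transformation takes $O(T^\delta)$ time on a PRAM with polynomially many processors.*

**Proof.** Take $\theta=\min(\delta/10,1/4)$. Combining $M$ copies of Lemma 5.1 with Lemma 5.3 for each of the $B^\kappa$ seeds, we get
$$ME^\kappa A\;\Rightarrow\;M\sum_\rho\Gamma_\rho\;\Rightarrow\;B^\kappa A+B^\kappa\langle x_{T,1}\rangle .$$
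Since $W^2\le B$, $R\le B^\theta$ and $E\le B^{1/2}$,
$$M\le B^{2+\theta L}\le B^{\kappa/2}\le(B/E)^\kappa .$$
We can therefore cancel $ME^\kappa A$ from both sides. Discarding the surplus leaves
$$0\Rightarrow\langle x_{T,1}\rangle .$$
Proposition 3.2 gives the network. The designated output is the wire of $[x_{T,1}]$ with index 1, and Lemma 2.1 shows that it has the same value in all stable configurations with input 1. The gate size depends only on $\theta$.

To count the gates, call each of the following an *operation*: one use of a rule of Lemma 3.3, one use of (1) in a context, or one of the further steps (S2) in this section. The longest types in Lemmas 5.2 and 5.3 have length at most $Ln+n+3h+O(1)$. The separator costs $T^{o(1)}$ and is used in contexts of length at most $Ln+h$. So an operation consists of $T^{o(1)}$ steps and costs at most $T^{1+6\theta+o(1)}$.

Including discards, conversion (8) uses $T^{o(1)}$ operations per node. Lemma 5.3 uses at most $MT^{o(1)}$ per node, and Lemma 5.1 at most $\kappa B^\kappa$. The whole conversion thus uses at most $MB^\kappa T^{o(1)}\le T^{3\theta+o(1)}$ operations per node. There are $T^{1+o(1)}$ nodes, so the number of gates is at most
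$$T^{1+o(1)}\cdot T^{3\theta+o(1)}\cdot T^{1+6\theta+o(1)}=T^{2+9\theta+o(1)}=O(T^{2+\delta}).$$

The construction uses no true values other than those of $s_0$. Every form that occurs is a sum of $O(W)$ variables, so a step has a description of length $T^{o(1)}$. The operations at a node $t$, and their multiplicities, are determined by the position of $t$ in the tree, the values of $s_0$, and the description of layer $t+1$. One processor per node can therefore list the steps in time $T^{3\theta+o(1)}$. Sorting the bundles by type gives the bijection of Proposition 3.2, after which one processor per gate writes down that gate and its links. These last two stages take $T^{o(1)}$ parallel time. □

## 6. Lower bounds for network stability

**Hypothesis 6.1.** *There is no $\gamma>0$ such that all narrow circuits of depth $T$ can be evaluated in $O(T^{1-\gamma})$ time on a CRCW PRAM with polynomially many processors.*

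The hypothesis implies $\mathrm P\ne\mathrm{NC}$. It holds if even one uniform family of circuits of size $\operatorname{polylog}T$ cannot be iterated $T$ times with a polynomial speed-up on $\operatorname{poly}(T)$ processors. Assumptions of this kind are used in the construction of verifiable delay functions [1].

**Theorem 6.2.** *For every $\varepsilon\in(0,\frac12)$ there is an integer $k$ with the following property. Consider these problems for a network of $m$ non-expansive gates of size at most $k$, with a given input:*

(i) *evaluating the network;*

(ii) *finding a stable configuration, given that one exists;*

(iii) *deciding whether a stable configuration exists.*

*If any of them can be solved in $O(m^{1/2-\varepsilon})$ time on a CRCW PRAM with polynomially many processors, then narrow circuits of depth $T$ can be evaluated in $O(T^{1-\varepsilon})$ time on such a machine. Under Hypothesis 6.1, the exponent $1/2$ in Theorems 4.7 and 5.3 of* [6] *is therefore the least one valid for all fixed gate sizes.*

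**Proof.** Apply Theorem 5.4 with $\delta=\varepsilon$. By Lemma 2.1, a solution of (i) or (ii) gives the value of the circuit.

For (iii), feed the designated output $y$ into a new gate $(y,z)\mapsto y\oplus z$, and link the output of this gate to its own input $z$. The gate is non-expansive, and the enlarged network has a stable configuration exactly when the value of the circuit is 0.

In each case the total time is
$$O\bigl(T^\varepsilon+T^{(2+\varepsilon)(1/2-\varepsilon)}\bigr)=O(T^{1-\varepsilon}).\qquad\square$$

The hypothesis can be removed when the gates are somewhat larger and are given as black boxes. In this model an algorithm knows the links of the network and has unlimited computing power. It learns about a gate only by a *query*, which returns the output of that gate on a chosen input. The queries of one *round* are made simultaneously.

**Theorem 6.3.** *Fix $\varepsilon\in(0,\frac12)$ and $c\ge1$. There is a constant $K$ such that the following holds for infinitely many $m$. Suppose a randomized algorithm makes at most $m^c$ queries per round and, with probability at least $2/3$, correctly evaluates each network of $m$ black-box non-expansive gates of size at most $K\log m$. Then it needs at least $m^{1/2-\varepsilon}$ rounds in the worst case. This remains true for networks that are promised to have a stable configuration.*

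**Proof.** Let $w=\lceil(3c+2)\log T\rceil$. Consider the computation $s_0=0$, $s_{t+1}=F_t(s_t)$, for arbitrary maps $F_0,\dots,F_{T-1}$ from $\{0,1\}^w$ to itself. The layers of the circuit enter the proof of Theorem 5.4 only through Lemma 3.3(f). We now obtain that rule from the $w$ steps
$$\sum_{i=1}^w[Cx_{t,i}]\to[Cx_{t+1,j}]+(w-1)[C],\qquad j=1,\dots,w .$$

For each value of the context, such a step uses one gate with $2w$ inputs and $w+1$ outputs. To define it, take the decoder, with $r=w$ and $e=w-1$, of the $2^w$ words that have exactly one 1 in each pair of inputs. Besides its common group, this decoder has one output for each $a\in\{0,1\}^w$. Combine these outputs by two ORs, according to the $j$th bit of $F_t(a)$. The composite map is non-expansive, and a query to it can be answered with at most one query to $F_t$.

With $\delta=\varepsilon$ we obtain a network of $m$ gates of size $O(\log T)$ that has a stable configuration. Here $T\le m=O(T^{2+\varepsilon})$. The links and all the other gates do not depend on the maps $F_t$. For large $T$ we have $m^c\le T^{3c}$ and $T\ge m^{1/2-\varepsilon}$. It thus suffices to show that $T-1$ rounds of $T^{3c}$ queries to the maps $F_t$ cannot determine the first bit of $s_T$ with probability $2/3$. This is a standard fact about iterated oracles (compare [4, Proposition 17]), and we include the argument.

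Choose the values of $s_1,\dots,s_T$ and maps $F'_0,\dots,F'_{T-1}$ uniformly and independently. Let $F_t$ agree with $F'_t$, except that $F_t(s_t)=s_{t+1}$. Fix the coins of the algorithm. Consider a modified run in which round $i$ is answered by $F_t$ for $t<i$, and by $F'_t$ for $t\ge i$.

In the modified run, the queries of round $i$ are independent of $s_i,\dots,s_T$. So a query of round $i$ to a layer $t\ge i$ equals $s_t$ with probability $2^{-w}$. If this never happens, the modified run coincides with the real one. After $T-1$ rounds, the answer of the modified run is independent of $s_T$. The real run therefore succeeds with probability at most
$$\tfrac12+T^{3c+1}2^{-w}\le\tfrac12+\tfrac1T<\tfrac23 .\qquad\square$$
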